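\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\rmax}{\mathrm{rmax}}
\newcommand{\cl}{\mathrm{cl}}
\newtheorem*{cited}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Exact Gap Between Size Bounds for Join Queries with General Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Valiant and Valiant~\cite{VV} place the worst-case size exponent of a conjunctive query $Q$ with functional dependencies between the color number $C(Q)$ and the value $s(Q)$ of an entropy linear program, and show that it can exceed $C(Q)$ by a super-constant factor. We determine how large this gap can be. For join queries (queries without projection) with $m$ atoms and arbitrary dependencies on the input relations, we prove that
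$$s(Q)\le \big(\sqrt{2m}-\sqrt{m-1}\,\big)^2\,C(Q).$$
Explicit databases attain this factor to within $1/(4m)$ for every $m\ge2$, and exactly for infinitely many $m$. For each rational $c>1$ and all large $m$, the largest exponent of such a query with color number $c$ is exactly $1+(m-1)\frac{c-1}{2c-1}$. For queries with projections we prove the same size bounds on databases whose relations are abelian groups, and a factor of $(m+1)^2/(4m)$ in general.

We also give two further examples. The gap can be linear in the length of the query when every relation has arity at most three and a single key. And no constant-factor approximation results from replacing colors by linear codes: there are join queries of arbitrarily large exponent on which every abelian-group database has exponent at most $1+\epsilon$.
\end{abstract}

\section{Introduction}

In this paper we ask how far apart the known lower and upper bounds on the result size of a conjunctive query can be when the input relations satisfy general functional dependencies. The question comes from the super-constant gap of Valiant and Valiant~\cite{VV}, and for join queries we answer it exactly.

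Write $\rmax(Q,D)$ for the size of the largest relation of a database $D$ that is used by a query $Q$. The \emph{size exponent} $E(Q)$ is the least number such that $|Q(D)|\le \rmax(Q,D)^{E(Q)}$ for all $D$. For a join query without dependencies it equals the fractional edge cover number, by results of Grohe and Marx~\cite{GM} and of Atserias, Grohe, and Marx~\cite{AGM}. Gottlob, Lee, and Valiant~\cite{GLV} introduced the \emph{color number} $C(Q)$, which equals $E(Q)$ in the presence of projections and simple dependencies, and is a lower bound in general. Valiant and Valiant~\cite{VV} (see also~\cite{GLVV}) added an upper bound $s(Q)$, now called the polymatroid bound, so that
$$C(Q)\le E(Q)\le s(Q).$$
Generalizing an example of Marx, they built from secret sharing a join query with $3k/2$ atoms, $k^2/2$ variables and exponentially many dependencies, for which $E(Q)/C(Q)\ge k/4$. In the other direction, the color number is always right at the bottom of its range: $C(Q)=1$ implies $E(Q)=1$~\cite{GLV}.

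Much of the later work concerns the upper bound. Gogacz and Toru\'nczyk~\cite{GT} characterized $E(Q)$ by entropy vectors and by finite groups. Abo Khamis, Ngo, and Suciu identified a class of dependency lattices on which the two bounds agree~\cite{AKNS16}, and showed that the polymatroid bound is not tight in general~\cite{AKNS17}. Mengel and Romashchenko~\cite{MR} extended the latter separation to acyclic dependencies. Analogous quantities have been compared for width measures by Lanzinger, Merkl, and Suciu~\cite{LMS}, and for abstract inference rules by Dvir, Gopi, Gu, and Wigderson~\cite{DGGW}. We know of no earlier sharp bound on $E(Q)/C(Q)$ or $s(Q)/C(Q)$.

Our main result is the exact trade-off between the color number and the exponent. For fixed rational $c>1$ and all large $m$, the largest value of $E(Q)$, and also of $s(Q)$, over join queries with $m$ atoms and color number $c$ is
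\begin{equation}\label{eq:phi}
\phi(m,c):=1+(m-1)\,\frac{c-1}{2c-1}.
\end{equation}
For every $m\ge 2$, the largest value of $E(Q)/C(Q)$, and also of $s(Q)/C(Q)$, over join queries with $m$ atoms lies between $\gamma_m-\frac1{4m}$ and
$$\gamma_m:=\big(\sqrt{2m}-\sqrt{m-1}\,\big)^2=(3-2\sqrt2)\,m+O(1).$$
With nine atoms, for instance, the worst factor is exactly $2$. Since $3-2\sqrt2\approx0.1716$, the factor $m/6$ in the example of~\cite{VV} is asymptotically within three percent of the best possible.

The upper bound rests on a weighted entropy inequality which uses the fact that each dependency lives inside one input relation. A relation that enforces a dependency must spend some of its own entropy on the variables involved. Without this restriction the constant would be $1/4$. The matching databases interpolate between the example of~\cite{VV} and the cooperative regenerating codes of Shum and Hu~\cite{SH}. Those codes were proved optimal for a symmetric repair process with two phases. Our bound has to allow derivations of any length, on queries with no symmetry.

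Measured by the number of variables, or by length, the example of~\cite{VV} is far from optimal. Using standard ingredients from expander codes, we obtain a gap that is linear in the total length of the query and its dependencies. This is the largest possible order, and the example needs only relations of arity at most three with one key each.

All of these databases are linear codes, so one might hope to repair the lower bound by optimizing over linear codes instead of colorings. We show that this also fails by an unbounded factor, even if arbitrary abelian groups are allowed. Chan and Grant~\cite{CG} showed that abelian codes can be suboptimal in network coding. Blasiak, Kleinberg, and Lubetzky~\cite{BKL} obtained a polynomial gap there for codes that are linear over one field, using inequalities that depend on the characteristic. In our example every abelian database has exponent at most $1+\epsilon$, while the true exponent is arbitrarily large.

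Section~\ref{sec:prelim} fixes terminology and recalls the two bounds. Section~\ref{sec:size} proves the upper bound on the gap, and Section~\ref{sec:examples} gives the matching databases and the example with ternary relations. Section~\ref{sec:proj} treats queries with projections, for which we determine the order of the gap but not its exact constant. Section~\ref{sec:abelian} contains the separation from linear codes.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{VV}. This section recalls it and restates the color number in a dual form.

\subsection{Database Terminology}

Let $Q=R_0(u_0)\leftarrow R_1(u_1)\wedge\ldots\wedge R_m(u_m)$ be a conjunctive query, in which relation names may repeat. Let $A_i$ be the set of variables of $u_i$, and write $A_Z=\bigcup_{i\in Z}A_i$ for $Z\subseteq[m]$. Let $V=A_{[m]}$, and let $H\subseteq V$ be the nonempty set of variables of $u_0$. We call $Q$ a \emph{join query} if $H=V$.

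Functional dependencies are declared on the input relations and have nonempty left-hand sides. Reading them in each atom gives dependencies $S\rightarrow X$ among the variables, each with $S\cup\{X\}$ contained in some $A_i$. We regard the dependencies as part of $Q$, and consider only databases that satisfy them. Thus
$$E(Q)=\sup\Big\{\frac{\log|Q(D)|}{\log\rmax(Q,D)}\;:\;\rmax(Q,D)\ge2\Big\}.$$
As in~\cite{VV}, we assume that $Q=chase(Q)$. Chasing neither changes the result nor adds atoms. The queries that we construct use each relation name once, so they are already chased. For such a join query, any set $T$ of assignments to $V$ that satisfies the dependencies gives a database $D$ with $|Q(D)|\ge|T|$, by projecting $T$ onto the atoms.

The \emph{closure} $\cl(T)$ of $T\subseteq V$ is the smallest superset of $T$ that contains the right-hand side of every dependency whose left-hand side it contains. A set of atoms $Z\subseteq[m]$ \emph{spans} if $H\subseteq\cl(A_Z)$.

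\subsection{The Color Number}

\begin{definition}[\cite{GLV}]
A \emph{valid coloring} gives each variable $X$ a finite set of colors $\mathcal L(X)$, with $\mathcal L(X)\subseteq\mathcal L(S)$ for each dependency $S\rightarrow X$. Here $\mathcal L(S)=\bigcup_{Y\in S}\mathcal L(Y)$. The \emph{color number} $C(Q)$ is the maximum of $|\mathcal L(H)|/\max_i|\mathcal L(A_i)|$ over valid colorings that use at least one color.
\end{definition}

For weights $w_i$ on the atoms, write $w(Z)=\sum_{i\in Z}w_i$. The following is linear programming duality; compare the co-atomic hypergraph of~\cite{AKNS16}.

\begin{fact}\label{fact:dual}
$C(Q)$ is the minimum of $w([m])$ over nonnegative weights such that $w([m]\setminus Z)\ge1$ for every set $Z$ that does not span.
\end{fact}
\begin{proof}
A coloring is valid exactly when, for each color, the set $U$ of variables carrying it has a closed complement. Let $\mathcal U$ be the family of such sets $U$ that meet $H$. Then $C(Q)$ is the maximum of $\sum_{U\in\mathcal U}y_U$ over $y\ge0$ with $\sum_{U:\,U\cap A_i\neq\emptyset}y_U\le1$ for all $i$. The dual program minimizes $w([m])$, subject to the atoms meeting each $U\in\mathcal U$ having total weight at least $1$. These constraints are equivalent to the stated ones. Indeed, the atoms that miss a set $U\in\mathcal U$ do not span; and if $Z$ does not span, then $V\setminus\cl(A_Z)$ is in $\mathcal U$ and meets no atom of $Z$.
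\end{proof}

\subsection{Polymatroids and the Entropy Bound}

A \emph{polymatroid} on $V$ is a monotone submodular function $h:2^V\rightarrow\mathbb R$ with $h(\emptyset)=0$, or equivalently a solution of the Shannon inequalities. We write $h(S|T)=h(S\cup T)-h(T)$ and $I(S;T)=h(S)-h(S|T)$. We use the chain rule, the fact that $h(S|T)$ is nonincreasing in $T$, and the inequality $I(S;T)\ge h(S\cap T)$. We also use Shearer's inequality: if $c_i\ge0$ and $\sum_{i:X\in A_i}c_i\ge\theta\ge0$ for all $X\in T$, then $\sum_ic_ih(A_i)\ge\theta\,h(T)$.

A polymatroid \emph{satisfies} $S\rightarrow X$ if $h(X|S)=0$. If it satisfies all the dependencies, then $h(\cl(T))=h(T)$ for all $T$. The number $s(Q)$ is the maximum of $h(H)$ over polymatroids that satisfy the dependencies and have $h(A_i)\le1$ for all $i$.

\begin{cited}[Proposition 6.3 of~\cite{GLV} and Theorem 3.1 of~\cite{VV}]
Every query $Q=chase(Q)$ has $C(Q)\le E(Q)\le s(Q)$.
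\end{cited}

\section{Size Bounds from the Color Number}\label{sec:size}

We now bound $s(Q)$ in terms of the color number and the number of atoms. Recall the function $\phi$ from~(\ref{eq:phi}). For $m,c\ge1$ it is at least $1$ and is nondecreasing in both arguments.

\begin{theorem}\label{thm:upper}
Let $Q$ be a join query with $m$ atoms, arbitrary functional dependencies on its input relations, and color number $c$. Then:
\begin{itemize}
\item[(a)] $s(Q)\le\phi(m,c)$, provided that $m\ge1+(c-1)(2c-1)$;
\item[(b)] $s(Q)\le\gamma_m\,c$, for all $m$ and $c$.
\end{itemize}
\end{theorem}

The proof is an induction in which we condition on one atom at a time. We first describe a class of objects that is closed under conditioning.

\begin{definition}
A \emph{system} consists of sets $(A_i)_{i\in M}$ with union $V$, dependencies $S\rightarrow X$ each contained in some $A_i$, and a polymatroid $h$ on $V$ that satisfies them. Here $S$ may be empty. A set $Z\subseteq M$ \emph{spans} if $\cl(A_Z)=V$.

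The \emph{contraction} by $P\subseteq M$ has the sets $A_i\setminus A_P$ for $i\notin P$, a dependency $S\setminus A_P\rightarrow X$ for each dependency $S\rightarrow X$ with $X\notin A_P$, and the polymatroid $h(\cdot\,|A_P)$.
\end{definition}

A contraction is again a system, because a dependency with $X\notin A_P$ lies in some $A_i$ with $i\notin P$. If $Z\cup P$ spans the original system, then $Z$ spans the contraction.

\begin{definition}
A \emph{weighting} of a finite nonempty set $M$ consists of weights $w_i\ge0$ and a threshold $B\ge0$. We write $W=w(M)$. A set $Z\subseteq M$ is \emph{large} if $w(Z)>B$ or $|Z|\ge|M|-1$.
\end{definition}

Theorem~\ref{thm:upper} will follow from the next inequality.

\begin{proposition}\label{prop:key}
Given a system and a weighting for which every large set spans,
$$(B+W)\,h(V)\le\sum_{i\in M}(B+w_i)\,h(A_i).$$
\end{proposition}

We prove it with three lemmas. The first says that the atoms outside a spanning set can only learn what reaches them through shared variables.

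\begin{lemma}\label{lem:count}
If $Z$ spans a system, then
$$\sum_{j\notin Z}h(A_j)\le\sum_{\{i,j\}\not\subseteq Z}h(A_i\cap A_j),$$
where the second sum is over unordered pairs of distinct indices.
\end{lemma}
\begin{proof}
Order $V$ so that $A_Z$ comes first and each later variable is the right-hand side of a dependency whose left-hand side precedes it. Give each variable $X$ an \emph{owner} $o(X)\in M$. For $X\in A_Z$ this is an index in $Z$ whose set contains $X$. For any other $X$ it is an index whose set contains the dependency that derives $X$. Write $T_{<X}$ for the elements of $T$ that precede $X$.

For $j\notin Z$, expand $h(A_j)=\sum_{X\in A_j}h(X|(A_j)_{<X})$. A term with $o(X)=j$ is zero. A term with $o(X)=i\ne j$ has $X\in A_i\cap A_j$ and is at most $h(X|(A_i\cap A_j)_{<X})$, which is a term of the same expansion of $h(A_i\cap A_j)$. The variable $X$ and the pair $\{i,j\}$ determine $j$, so no term is used twice. Pairs inside $Z$ are never used, and all terms are nonnegative.
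\end{proof}

Given a weighting, a vector $\lambda\in\mathbb R^M$ and a number $y$, put $\Lambda=\sum_i\lambda_i$ and
\begin{equation}\label{eq:delta}
\Delta(\lambda,y):=\sum_{i\in M}(B+w_i)\lambda_i-(B+W)y=B(\Lambda-y)+\sum_{i\in M}w_i(\lambda_i-y).
\end{equation}
If $w_i\le B$, the \emph{$i$th reduced weighting} is the weighting of $M\setminus\{i\}$ with the same weights and threshold $B-w_i$. A set $Z$ is large for it exactly when $Z\cup\{i\}$ is large for the original weighting. Let $\Delta_i$ denote the expression~(\ref{eq:delta}) for the reduced weighting.

\begin{lemma}\label{lem:identity}
Let $r=|M|$.
\begin{itemize}
\item[(i)] Suppose that $\Lambda\ge y$, and that $\lambda_i\ge y$ whenever $\{i\}$ is large. If $r\le2$, then $\Delta(\lambda,y)\ge0$. For any $r$, replacing each $w_i$ by $\min(w_i,B)$ does not increase $\Delta(\lambda,y)$ and creates no new large set.
\item[(ii)] Suppose that $r\ge2$ and $w_i\le B$ for all $i$. Then for any numbers $x_{ij}=x_{ji}$,
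$$\sum_{i\in M}\Delta_i\big((\lambda_j-x_{ij})_{j\ne i},\;y-\lambda_i\big)=(r-2)\,\Delta(\lambda,y)+2B\Big(\Lambda-\sum_{i<j}x_{ij}-y\Big).$$
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is read off from the second form in~(\ref{eq:delta}), since $\{i\}$ is large if $r\le2$ or $w_i>B$.

For (ii), the coefficient of $x_{ij}$ on the left is $-(B-w_i+w_j)-(B-w_j+w_i)=-2B$. The remaining terms are
\begin{align*}
&\sum_i(B-w_i)(\Lambda-y)+\sum_jw_j\sum_{i\ne j}(\lambda_j+\lambda_i-y)\\
&\qquad=(rB-W)(\Lambda-y)+\sum_jw_j\big((r-2)(\lambda_j-y)+\Lambda-y\big)\\
&\qquad=(r-2)\,\Delta(\lambda,y)+2B(\Lambda-y).\qedhere
\end{align*}
\end{proof}

The last term in (ii) vanishes for set functions of degree two, so we treat those first.

\begin{lemma}\label{lem:quadratic}
Let $\lambda_i$ be real numbers, let $e_{ij}=e_{ji}\ge0$, and put
$$\beta(Z)=\sum_{i\in Z}\lambda_i-\sum_{\{i,j\}\subseteq Z}e_{ij}.$$
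If $\beta(Z)\ge\beta(M)$ for every large $Z$, then $\Delta(\lambda,\beta(M))\ge0$.
\end{lemma}
\begin{proof}
We use induction on $r=|M|$. Lemma~\ref{lem:identity}(i) applies with $y=\beta(M)$, so we may assume that $r\ge3$ and that $w_i\le B$ for all $i$. On subsets of $M\setminus\{i\}$, the function $Z\mapsto\beta(Z\cup\{i\})-\lambda_i$ has the same form as $\beta$, with $\lambda_j-e_{ij}$ in place of $\lambda_j$. It satisfies the hypothesis for the $i$th reduced weighting. Hence, with $x=e$, every term on the left of Lemma~\ref{lem:identity}(ii) is nonnegative. The right side is $(r-2)\Delta(\lambda,y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $\lambda_i=h(A_i)$, $y=h(V)$ and $\Delta=\Delta(\lambda,y)$. We show that $\Delta\ge0$ by induction on $r=|M|$. We have $\Lambda\ge y$ by subadditivity, and $\lambda_i=y$ if $\{i\}$ spans. By Lemma~\ref{lem:identity}(i) we may assume that $r\ge3$ and that $w_i\le B$ for all $i$. We may also assume that $B+W>0$, since otherwise $\Delta=0$.

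Let $x_{ij}=I(A_i;A_j)$. In the contraction by $\{i\}$, every set that is large for the $i$th reduced weighting spans. The $j$th set of this contraction has value $\lambda_j-x_{ij}$, and its ground set has value $y-\lambda_i$. By induction and Lemma~\ref{lem:identity}(ii),
\begin{equation}\label{eq:step}
0\le(r-2)\,\Delta+2B\Big(\Lambda-\sum_{i<j}x_{ij}-y\Big).
\end{equation}
Now define $\beta$ using $e_{ij}=h(A_i\cap A_j)\le x_{ij}$. Lemma~\ref{lem:count} says that $\beta(Z)\ge\beta(M)$ for every spanning $Z$. Lemma~\ref{lem:quadratic} therefore gives
$$\Lambda-\sum_{i<j}x_{ij}\le\beta(M)\le\frac{\sum_i(B+w_i)\lambda_i}{B+W}=y+\frac{\Delta}{B+W}.$$
Substituting into~(\ref{eq:step}) yields $\big(r-2+\frac{2B}{B+W}\big)\Delta\ge0$, and so $\Delta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h$ attain $s(Q)$, and let $w$ be optimal in Fact~\ref{fact:dual}. We claim that
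\begin{equation}\label{eq:p}
h(H)\le p+\phi(m-p,c-p)\quad\text{for some integer $p$ with }0\le p\le\min(c,m)-1.
\end{equation}
Let $P$ be the set of indices $i$ for which $[m]\setminus\{i\}$ does not span. Each of them has $w_i\ge1$. If $P$ spans, then $1\le|P|\le c$ and $h(H)\le|P|$, so~(\ref{eq:p}) holds with $p=|P|-1$.

Otherwise, let $p=|P|$, $M=[m]\setminus P$ and $W=w(M)$. Then $1\le W\le c-p$. Take the threshold $B=W-1$. For every large $Z\subseteq M$ the set $Z\cup P$ spans: this follows from Fact~\ref{fact:dual} if $w(Z)>B$, and from the definition of $P$ if $|Z|\ge|M|-1$. Proposition~\ref{prop:key}, applied to the contraction by $P$, gives
$$h(H|A_P)\le\frac{B(m-p)+W}{B+W}=\phi(m-p,W)\le\phi(m-p,c-p).$$
Since $h(A_P)\le p$, this proves~(\ref{eq:p}).

Part (a) follows from the identity
$$\phi(m,c)-p-\phi(m-p,c-p)=\frac{p\,\big(m-1-(2c-1)(c-p)\big)}{(2c-1)(2c-2p-1)},$$
whose right side is nonnegative under the stated condition on $m$.

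For (b), take any $z\ge1$ and put $t=2-1/z\ge1$. Then
\begin{equation}\label{eq:ratio}
\frac{\phi(m,z)}{z}=(2-t)\Big(m-\frac{m-1}{t}\Big)=\gamma_m-\frac{\big(mt-\sqrt{2m(m-1)}\,\big)^2}{mt}.
\end{equation}
Thus $\phi(m,z)\le\gamma_mz$, and the case $z=1$ shows that $\gamma_m\ge1$. By~(\ref{eq:p}),
$$h(H)\le p+\phi(m,c-p)\le p+\gamma_m(c-p)\le\gamma_m\,c.\qedhere$$
\end{proof}

\section{Worst-Case Instances}\label{sec:examples}

We now show that Theorem~\ref{thm:upper} is attained by databases. In the example of~\cite{VV}, some atoms hold Shamir shares~\cite{Shamir} and the others enforce the dependencies among them. In the codes of~\cite{SH}, every node does both. We mix the two arrangements so that all relations have the same size.

\begin{theorem}\label{thm:construction}
Let $1\le k\le a\le m\le a+k$ be integers, and put $c=a/(a-k+1)$. There are a join query $Q$ with $m$ atoms and $C(Q)\le c$, and arbitrarily large databases $D$, such that $|Q(D)|\ge\rmax(Q,D)^{\phi(m,c)}$.
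\end{theorem}
\begin{proof}
The variables come in \emph{blocks} $X_{b,1},\ldots,X_{b,a}$, and each block $b$ has one atom as its \emph{host}. Each of the atoms $1,\ldots,a$ hosts $\sigma=a+k-m$ blocks, and each of the other $m-a$ atoms hosts $\tau=a+k-1$ blocks. The number of blocks is
$$N=a\sigma+(m-a)\tau=a+m(k-1).$$
Every atom contains all variables of the blocks that it hosts. Its dependencies say that any $k$ variables of such a block determine the rest of that block. In addition, atom $j\le a$ contains $X_{b,j}$ for every block $b$.

Any $k$ of the first $a$ atoms contain $k$ variables of every block, and so they span. A set that does not span therefore omits at least $a-k+1$ of these atoms. Giving each of them weight $1/(a-k+1)$ in Fact~\ref{fact:dual} shows that $C(Q)\le c$.

Let $q\ge a$ be a prime power, and fix distinct points $\xi_1,\ldots,\xi_a\in\mathbb F_q$. Take all assignments $X_{b,j}=f_b(\xi_j)$, where the $f_b$ are arbitrary polynomials of degree less than $k$. There are $q^{kN}$ of them, and they satisfy the dependencies. Their projection onto an atom $j>a$ has dimension $k\tau$. Their projection onto an atom $j\le a$ has dimension $k\sigma+(N-\sigma)$, which also equals $k\tau$. The exponent of this database is thus at least
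$$\frac N\tau=1+(m-1)\frac{k-1}{a+k-1}=\phi(m,c).\qedhere$$
\end{proof}

\begin{corollary}\label{cor:exact}
Consider join queries with $m$ atoms.
\begin{itemize}
\item[(a)] Let $c>1$ be a rational number with numerator $v$, and let $m\ge2v^2$. Among the queries with $C(Q)=c$, the maxima of $E(Q)$ and of $s(Q)$ both equal $\phi(m,c)$.
\item[(b)] For $m\ge2$, the suprema of $E(Q)/C(Q)$ and of $s(Q)/C(Q)$ both lie in $[\gamma_m-\frac1{4m},\,\gamma_m]$. Both equal $\gamma_m$ if $2m(m-1)$ is a perfect square, as it is for the infinitely many values $m=2,9,50,289,\ldots$
\end{itemize}
\end{corollary}
\begin{proof}
For (a), we have $c\le v$, so Theorem~\ref{thm:upper}(a) applies to every query with color number at most $c$. Write $c=v/(v-u)$ with $0<u<v$, and take $a=v\lfloor m/v\rfloor$ and $k=u\lfloor m/v\rfloor+1$. Then $k\le a\le m$, and $m-a<v\le k$, and $a/(a-k+1)=c$. The query of Theorem~\ref{thm:construction} has $C(Q)\le c$ and
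$$\phi(m,c)\le E(Q)\le s(Q)\le\phi(m,C(Q)).$$
As $\phi(m,\cdot)$ is strictly increasing, $C(Q)=c$ and equality holds throughout.

For (b), take $a=m$, and choose $k\in[m]$ so that $m+k-1$ is an integer nearest to $\sqrt{2m(m-1)}\in[m,2m-1]$. In~(\ref{eq:ratio}) with $z=c$ we have $mt=m+k-1$. The subtracted term is therefore at most $1/(4m)$, and it is zero when the square root is an integer. The solutions of $2m(m-1)=n^2$ are those of the Pell equation $(2m-1)^2-2n^2=1$.
\end{proof}

\begin{remark}
For join queries this is a sharp quantitative form of the criterion of~\cite{GLV} for sparsity preservation. If $m\ge4$ and $C(Q)\le1+\epsilon\le2$, then $E(Q)\le1+\frac{\epsilon}{1+2\epsilon}(m-1)$. For rational $\epsilon>0$ and all large $m$, equality can occur.
\end{remark}

\subsection{A Linear Gap with Ternary Relations}

The queries above have large arities and many dependencies. We next show that a gap of the same order occurs for queries of length $O(m)$. Since $E(Q)\le\min(m,|V|)$, this is optimal up to a constant factor in terms of atoms, variables, or length.

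\begin{theorem}\label{thm:ternary}
There is an absolute constant $\kappa>0$ such that, for every $\epsilon\in(0,1]$ and infinitely many $m$, some join query $Q$ with $m$ atoms has
$$C(Q)\le1+\epsilon\qquad\text{and}\qquad E(Q)\ge\kappa\,\epsilon^2m.$$
Each relation of $Q$ has arity at most three, and its only constraint is one key of at most two attributes.
\end{theorem}

If the dependencies come from parity checks, then the bits that carry a given color form a \emph{stopping set} in the sense of~\cite{DPTRU}. Expander codes~\cite{SS} have constant rate and no small stopping sets, and the grouping step of~\cite{ABNNR} brings the color number close to $1$. We need the following standard lemma, which is proved in Appendix~\ref{app:lists}. Lists may contain repeated entries.

\begin{lemma}\label{lem:lists}
Let $\delta=10^{-10}$, $\eta\in(0,1)$ and $d=\lceil2/(\delta\eta)\rceil$, and let $n$ be even. There are two families of lists with entries in $[n]$:
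\begin{itemize}
\item at most $n/2$ nonempty \emph{checks} of total length $5n$, such that for every $S\subseteq[n]$ with $0<|S|\le\delta n$, some check has exactly one entry in $S$;
\item $n$ \emph{bundles} of length $d$, such that every $S\subseteq[n]$ with $|S|>\delta n$ meets all but at most $\eta n$ of them.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ternary}]
Apply the lemma with $\eta=\epsilon/2$. Start with variables $X_1,\ldots,X_n$ and $O$, and add the following atoms, each with its own relation name.
\begin{itemize}
\item For each $i$, add an atom on $(X_i,O)$ with key $X_i$.
\item For each check $(i_1,\ldots,i_\ell)$, take new variables $P_1,\ldots,P_{\ell-1}$ and put $P_0=P_\ell=O$. For each $j\in[\ell]$, add three atoms on $(P_{j-1},X_{i_j},P_j)$, one for each choice of two positions as the key.
\item For each bundle $(i_1,\ldots,i_d)$, take new variables $Y_1,\ldots,Y_d$ and put $Y_0=O$. For each $j\in[d]$, add two atoms on $(Y_{j-1},X_{i_j},Y_j)$, one keyed by the first two positions and one by the third. Call one of the two atoms with $j=d$ the \emph{terminal} atom of the bundle.
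\end{itemize}
There are $m=(16+2d)n$ atoms.

At least $2^{n/2}$ vectors $x\in\mathbb F_2^n$ sum to zero along every check. For each of them set $X_i=x_i$, $O=0$, $P_j=x_{i_1}+\cdots+x_{i_j}$ and $Y_j=(x_{i_1},\ldots,x_{i_j})$. All the keys hold, and each relation has at most $2^d$ tuples. Hence
$$E(Q)\ge\frac n{2d}=\frac m{2d(16+2d)}=\Omega(\epsilon^2m).$$

To bound the color number, suppose that $Z$ does not span, and let $S=\{i:X_i\notin\cl(A_Z)\}$. We claim that $|S|>\delta n$. If not, then some $X_i$ is in the closure, and hence so is $O$. If $S$ is empty, all the $P_j$ and $Y_j$ follow, and $Z$ spans. If $S$ is nonempty, some check has exactly one entry $i_j$ in $S$. Working from the two ends of that check puts $P_{j-1}$ and $P_j$ in the closure, and then also $X_{i_j}$. Both cases are contradictions.

If $Z$ contains the terminal atom of a bundle, then $Y_d$ determines every $X_i$ of the bundle, so the bundle misses $S$. Thus $Z$ omits at least $(1-\eta)n$ terminal atoms. Giving each terminal atom weight $1/((1-\eta)n)$ in Fact~\ref{fact:dual} shows that $C(Q)\le1/(1-\eta)\le1+\epsilon$.
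\end{proof}

\section{Queries with Projections}\label{sec:proj}

Lemma~\ref{lem:count} needs a spanning set to determine all the variables, and this can fail when $H\ne V$. A simpler argument still gives the order of the gap.

\begin{proposition}\label{prop:general}
Every conjunctive query with $m$ atoms and color number $c$ has
$$s(Q)\le m+1-\frac mc\le\frac{(m+1)^2}{4m}\,c.$$
\end{proposition}
\begin{proof}
Take optimal weights in Fact~\ref{fact:dual}, and let $Z$ consist of the $k=\lfloor m-m/c\rfloor+1$ heaviest atoms. The others weigh at most $(m-k)c/m<1$ in total, so $Z$ spans and $s(Q)\le k$. The second inequality is $\ell(m+1-\ell)\le(m+1)^2/4$ with $\ell=m/c$.
\end{proof}

\begin{remark}
This proof does not use the fact that dependencies lie inside atoms. If they were allowed to cross atoms, its constant $1/4$ would be tight even for join queries. Take $m$ unary atoms, and let any $k=\lceil m/2\rceil$ variables determine the rest. Then $C(Q)\le m/(m-k+1)$, while $h(S)=\min(|S|,k)$ shows that $s(Q)\ge k$.
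\end{remark}

The sharp bounds do survive projection on a broad class of databases.

\begin{definition}
A database is \emph{abelian} if its universe is a finite abelian group $\Gamma$ and each relation of arity $t$ is a subgroup of $\Gamma^t$.
\end{definition}

This covers linear codes, and products of linear codes over different fields. Up to renaming values, it includes the databases of Section~\ref{sec:examples}, the secret-sharing example of~\cite{VV}, and the coloring construction in the appendix of~\cite{VV}.

For a subgroup $G\le\Gamma^V$, let $G|_S$ be its projection onto $S$, and put $h_G(S)=\log\big|G|_S\big|$. This is the entropy function of a uniform element of $G$. The conditional function $h_G(\cdot\,|T)$ is the function of the subgroup of elements that vanish on $T$. If $D$ is abelian and $\rmax(Q,D)\ge2$, then the assignments that satisfy the body of $Q$ form such a subgroup $G$. With logarithms to the base $\rmax(Q,D)$, the polymatroid $h_G$ satisfies the dependencies, and
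\begin{equation}\label{eq:hG}
h_G(A_i)\le1\ \text{ for all }i,\qquad h_G(H)=\log|Q(D)|.
\end{equation}

\begin{theorem}\label{thm:proj}
Let $Q$ be any conjunctive query with $m$ atoms and color number $c$, and let $D$ be an abelian database. Then $|Q(D)|\le\rmax(Q,D)^{\gamma_mc}$. If $m\ge1+(c-1)(2c-1)$, then also $|Q(D)|\le\rmax(Q,D)^{\phi(m,c)}$.
\end{theorem}
\begin{proof}
Given sets $(A_i)_{i\in M}$ with union $V$, call $G\le\Gamma^V$ \emph{join-closed} if it contains every $g\in\Gamma^V$ with $g|_{A_i}\in G|_{A_i}$ for all $i$. The group of satisfying assignments is join-closed. Its contraction by $P$ is the subgroup that vanishes on $A_P$, taken on the sets $A_i\setminus A_P$ for $i\notin P$, with head $H\setminus A_P$. Extending by zero shows that contractions are again join-closed.

We prove the following analogue of Proposition~\ref{prop:key}.

\smallskip\noindent
\emph{Claim. Let $G$ be join-closed, $h=h_G$, and $H\subseteq V$. If $h(H|A_Z)=0$ for every large $Z$, then $\Delta(\lambda,y)\ge0$, where $\lambda_i=h(A_i)$ and $y=h(H)$.}
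\smallskip

\noindent
The theorem is trivial if $\rmax(Q,D)=1$. Otherwise it follows from~(\ref{eq:hG}) and the proof of Theorem~\ref{thm:upper}, with the claim in place of Proposition~\ref{prop:key}.

We use induction on $r=|M|$. By Lemma~\ref{lem:identity}(i), assume that $r\ge3$ and that $w_i\le B$ for all $i$.

We may also assume that every variable outside $H$ lies in at least two sets. To see this, project away the variables outside $H$ that lie in only one. The group stays join-closed, $y$ is unchanged, and no $\lambda_i$ increases. The hypothesis is preserved as well. Suppose that $Z$ is large and that $g\in G$ vanishes on what remains of $A_Z$. Setting the removed coordinates in $A_Z$ to zero gives another element of $G$, because $G$ is join-closed. This element vanishes on $A_Z$, and hence on $H$, where it agrees with $g$.

Let $x_{ij}=I(A_i;A_j)$ and $c_i=B+W-2w_i\ge0$. The head of the contraction by $\{i\}$ has value $h(H|A_i)=y-\lambda_i+h(A_i|H)$. The second argument of $\Delta_i$ has coefficient $-c_i$, so the induction hypothesis reads
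$$\Delta_i\big((\lambda_j-x_{ij})_{j\ne i},\;y-\lambda_i\big)\ge c_i\,h(A_i|H).$$
Since $c_i+c_j\ge2B$ for $i\ne j$, Shearer's inequality gives $\sum_ic_ih(A_i|H)\ge2B\,h(V|H)$. By Lemma~\ref{lem:identity}(ii),
$$(r-2)\,\Delta(\lambda,y)\ge2B\Big(h(V)-\Lambda+\sum_{i<j}x_{ij}\Big).$$
Finally, consider the homomorphism $\prod_iG|_{A_i}\rightarrow\prod_{i<j}G|_{A_i\cap A_j}$ that takes differences on the overlaps. Its kernel is isomorphic to $G$, as $G$ is join-closed. Hence
$$h(V)\ge\Lambda-\sum_{i<j}h(A_i\cap A_j)\ge\Lambda-\sum_{i<j}x_{ij},$$
and the claim follows.
\end{proof}

\section{The Limits of Linear Codes}\label{sec:abelian}

Every gap above is witnessed by an abelian database. We now show that abelian databases can nevertheless miss the true exponent by an arbitrary factor.

\begin{theorem}\label{thm:abelian}
For every $\epsilon>0$ there is an arity $t$ with the following property. For every $\alpha$ there is a join query $Q$, with relations of arity $t$, such that $E(Q)\ge\alpha$, while every abelian database $D$ has $|Q(D)|\le\rmax(Q,D)^{1+\epsilon}$.
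\end{theorem}

The proof relies on two known facts about Ingleton's inequality. Consider the following families of subsets of $\{1,2,3,4\}$:
$$\mathcal N=\{1,\,2,\,34,\,123,\,124\},\qquad\mathcal P=\{12,\,13,\,14,\,23,\,24\}.$$

\begin{fact}\label{fact:ingleton}
Let $\Gamma$ be a finite abelian group and $G\le\Gamma^V$. For any sets $X_1,\ldots,X_4,T\subseteq V$, with $X_S=\bigcup_{i\in S}X_i$,
$$\sum_{S\in\mathcal N}h_G(X_S|T)\le\sum_{S\in\mathcal P}h_G(X_S|T).$$
\end{fact}
\begin{proof}
We recall the common information argument of~\cite{HRSV}. Passing to a subgroup, assume that $T=\emptyset$. Let $G_i$ be the subgroup that vanishes on $X_i$, and let $\xi$ be the coset of a uniform $g\in G$ modulo $G_1+G_2$. Then $\xi$ is a function of $g|_{X_1}$ and also of $g|_{X_2}$, and its entropy is $I(X_1;X_2)$. Writing $h$ for entropy,
\begin{align*}
I(X_1;X_2)=h(\xi)&\le h(\xi|X_3)+h(\xi|X_4)+I(X_3;X_4)\\
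&\le I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4).
\end{align*}
This expands to the stated inequality.
\end{proof}

\begin{fact}[Mao, Thill, and Hassibi~\cite{MTH}]\label{fact:violation}
There is a finite group $J$, for example the symmetric group on five letters, with subgroups $J_1,\ldots,J_4$ whose intersections $J_S=\bigcap_{i\in S}J_i$ satisfy
$$\prod_{S\in\mathcal P}[J:J_S]<\prod_{S\in\mathcal N}[J:J_S].$$
\end{fact}

We turn this violation into dependencies, in the spirit of~\cite{CG}, and then arrange that an abelian database suffers from it again and again.

\begin{proof}[Proof of Theorem~\ref{thm:abelian}]
Replacing $J$ and its subgroups by direct powers, assume that the two sides in Fact~\ref{fact:violation} differ by a factor of more than $2^{15}$. Let $k=\lfloor\log_2|J|\rfloor$, and identify $\{0,1\}^k$ with a subset of $J$. Define the following functions of $g\in J$:
\begin{itemize}
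\item $X_i(g)$ is the coset $gJ_i$, for $i=1,\ldots,4$;
\item $Z_S(g)$ is the coset $gJ_S$, for $S\in\mathcal P$;
\item $Z_S(g)$ is the position of $g$ in a fixed ordering of $gJ_S$, for $S\in\mathcal N$.
\end{itemize}
Write a function with $\ell$ values using $\lfloor\log_2\ell\rfloor+1$ bits, and regard it as a set of Boolean functions on $\{0,1\}^k$. The sizes of the ranges of the ten functions $Z_S$ have product less than $2^{-15}|J|^5$. So together these functions use $b<5\log_2|J|-5<5k$ bits. Put $\theta=b/(5k)<1$. By construction,
\begin{equation}\label{eq:gadget}
Z_S\text{ determines }X_S\ \ (S\in\mathcal P),\qquad X_S\cup Z_S\text{ determines }g\ \ (S\in\mathcal N).
\end{equation}
Choose a multiple $t$ of $k$ with $t\ge2^{2^k}$ and $k\theta^{t/k}/(1-\theta)\le\epsilon$.

Let $n\ge\max(t,\alpha t)$ be an integer. The variables of $Q$ are all the Boolean functions on $\{0,1\}^n$. There is one atom for each set of $t$ variables. It carries every dependency $S\rightarrow f$ among its variables, with $S$ nonempty, for which the value of $f$ is a function of the values of $S$. Evaluating all variables at the points of $\{0,1\}^n$ gives $2^n$ assignments that satisfy the dependencies, with at most $2^t$ tuples in each relation. Hence $E(Q)\ge n/t\ge\alpha$.

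Now let $D$ be abelian. We may assume that $\rmax(Q,D)\ge2$, and we take $h=h_G$ as in~(\ref{eq:hG}). Choose variables $f_1,f_2,\ldots$ greedily: with $T_j=\{f_1,\ldots,f_j\}$, let $f_{j+1}$ attain
$$\mu_j:=\max_{f\in V}h(f|T_j).$$
Then $1\ge\mu_0\ge\mu_1\ge\cdots$. We claim that $\mu_{j+k}\le\theta\mu_j$ for all $j$.

Let $F=(f_{j+1},\ldots,f_{j+k})$, and compose every Boolean function on $\{0,1\}^k$ with $F$. This gives at most $2^{2^k}\le t$ variables of $Q$, which lie in a common atom. We keep the names $X_i$ and $Z_S$ for the composed sets. The relations~(\ref{eq:gadget}) survive composition, with $F$ in place of $g$, so they are dependencies of that atom. Using them on either side of Fact~\ref{fact:ingleton},
\begin{align*}
5\,h(F|T_j)&\le\sum_{S\in\mathcal N}h(X_S|T_j)+\sum_{S\in\mathcal N}h(Z_S|T_j)\\
&\le\sum_{S\in\mathcal P}h(Z_S|T_j)+\sum_{S\in\mathcal N}h(Z_S|T_j)\;\le\;b\,\mu_j.
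\end{align*}
On the other hand, $h(F|T_j)=\mu_j+\cdots+\mu_{j+k-1}\ge k\mu_{j+k}$. This proves the claim.

Since $h(V|T_j)\le|V|\mu_j$ tends to zero, and $T_t$ lies in one atom,
$$h(V)=h(T_t)+\sum_{j\ge t}\mu_j\le1+\frac{k\theta^{t/k}}{1-\theta}\le1+\epsilon.\qedhere$$
\end{proof}

\section{Conclusions}

For join queries, the worst-case distance between the two bounds of~\cite{VV} is now known, and it is attained by databases built from secret sharing. Although non-Shannon inequalities matter for individual queries, the Shannon inequalities alone suffice for this extremal problem.

Two questions remain. The first is the constant for queries with projections. Corollary~\ref{cor:exact} and Proposition~\ref{prop:general} place the largest value of $E(Q)/C(Q)$ between $(3-2\sqrt2)m$ and $m/4$, up to additive constants. By Theorems~\ref{thm:upper} and~\ref{thm:proj}, an example that exceeds $\gamma_m$ would need both a projection and a database that is not abelian.

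The second is the size of the queries in Theorem~\ref{thm:abelian}, which is doubly exponential in the gap. For colorings, Theorem~\ref{thm:ternary} gives a gap that is linear in the length of the query. We do not know whether abelian databases can fail by as much.

\begin{thebibliography}{99}

\bibitem{AKNS16}
M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu.
Computing join queries with functional dependencies.
In {\em PODS}, 2016.

\bibitem{AKNS17}
M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu.
What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another?
In {\em PODS}, 2017.

\bibitem{ABNNR}
N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth.
Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs.
{\em IEEE Transactions on Information Theory}, 38(2), 1992.

\bibitem{AGM}
A.~Atserias, M.~Grohe, and D.~Marx.
Size bounds and query plans for relational joins.
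In {\em FOCS}, 2008.

\bibitem{BKL}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky.
Lexicographic products and the power of non-linear network coding.
In {\em FOCS}, 2011.

\bibitem{CG}
T.~Chan and A.~Grant.
Dualities between entropy functions and network codes.
{\em IEEE Transactions on Information Theory}, 54(10), 2008.

\bibitem{DPTRU}
C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke.
Finite-length analysis of low-density parity-check codes on the binary erasure channel.
{\em IEEE Transactions on Information Theory}, 48(6), 2002.

\bibitem{DGGW}
Z.~Dvir, S.~Gopi, Y.~Gu, and A.~Wigderson.
Spanoids: an abstraction of spanning structures, and a barrier for LCCs.
arXiv:1809.10372, 2018.

\bibitem{GT}
T.~Gogacz and S.~Toru\'nczyk.
Entropy bounds for conjunctive queries with functional dependencies.
In {\em ICDT}, 2017.

\bibitem{GLV}
G.~Gottlob, S.~T. Lee, and G.~Valiant.
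Size and treewidth bounds for conjunctive queries.
In {\em PODS}, 2009.

\bibitem{GLVV}
G.~Gottlob, S.~T. Lee, G.~Valiant, and P.~Valiant.
Size and treewidth bounds for conjunctive queries.
{\em J. ACM}, 59(3), 2012.

\bibitem{GM}
M.~Grohe and D.~Marx.
Constraint solving via fractional edge covers.
In {\em SODA}, 2006.

\bibitem{HRSV}
D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin.
Inequalities for Shannon entropy and Kolmogorov complexity.
{\em J. Comput. Syst. Sci.}, 60(2), 2000.

\bibitem{LMS}
M.~Lanzinger, T.~C. Merkl, and D.~Suciu.
Separating notions of graph width: the adaptive, normal, linear, entropic, and submodular width.
arXiv:2609.40018, 2026.

\bibitem{MTH}
W.~Mao, M.~Thill, and B.~Hassibi.
On Ingleton-violating finite groups.
{\em IEEE Transactions on Information Theory}, 63(1), 2017.

\bibitem{MR}
S.~Mengel and A.~Romashchenko.
Size bounds for CQs under acyclic constraints.
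arXiv:2608.26775, 2026.

\bibitem{Shamir}
A.~Shamir.
How to share a secret.
{\em Commun. ACM}, 22(11), 1979.

\bibitem{SH}
K.~W. Shum and Y.~Hu.
Exact minimum-repair-bandwidth cooperative regenerating codes for distributed storage systems.
arXiv:1102.1609, 2011.

\bibitem{SS}
M.~Sipser and D.~A. Spielman.
Expander codes.
{\em IEEE Transactions on Information Theory}, 42(6), 1996.

\bibitem{VV}
G.~Valiant and P.~Valiant.
Size bounds for conjunctive queries with general functional dependencies.
arXiv:0909.2030, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Both families are chosen at random. We make no attempt to optimize the constants.

\begin{proof}
For the checks, place five copies of each element of $[n]$ into $n/2$ lists, independently and uniformly, and discard the empty lists. Fix a set $S$ of size $\ell$, with $1\le\ell\le\delta n$, and place its $5\ell$ copies one at a time. If no list receives exactly one of them, then at least $5\ell/2$ of them land in a list that holds an earlier one. Each copy does so with conditional probability at most $10\ell/n<1$. The probability that some $S$ fails is therefore at most
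$$\sum_{1\le\ell\le\delta n}\Big(\frac{en}{\ell}\Big)^{\ell}\,2^{5\ell}\Big(\frac{10\ell}{n}\Big)^{5\ell/2}\le\sum_{\ell\ge1}\big(32e\cdot10^{5/2}\sqrt\delta\,\big)^{\ell}\le\sum_{\ell\ge1}0.28^{\ell}<1.$$

For the bundles, choose all $dn$ entries independently and uniformly from $[n]$. A fixed set of more than $\delta n$ elements is missed by a fixed family of more than $\eta n$ bundles with probability at most $(1-\delta)^{d\eta n}\le e^{-2n}$. There are at most $4^n$ such pairs, and $4^ne^{-2n}<1$.
\end{proof}

\end{document}
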